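# Convex Hessian Constraints with k-Point Interpolation Conditions: Classification in the Full-Dimensional and Compact Cases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ be a closed convex set of symmetric $d\times d$ matrices, and consider the functions on $\mathbb R^d$ whose Hessians lie in $K$. We ask when interpolability of values and gradients by this class can be decided by inspecting $k$ points at a time, with $k$ independent of the number of data points. If $K$ has nonempty interior, this is possible exactly when $K$ is given by a quadratic lower bound on one subspace and a quadratic upper bound on another. In that case $k=2$ suffices. For unbounded $K$, interpolation is understood up to limits, and the conditions are required to reject quadratics outside the class. We also settle the question for every compact convex $K$, with or without interior. In particular, the smooth strongly-convex-strongly-concave class has such conditions if and only if $\mu_x=L_x$ or $\mu_y=L_y$. Conditions with auxiliary variables at every data point are not excluded.

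**Keywords:** interpolation conditions, convex-concave functions, performance estimation problem, Whitney extension, finiteness principle

## 1. Introduction

We study first-order interpolation by function classes of the form

$$\mathcal F_K=\{f\in C^{1,1}_{\rm loc}(\mathbb R^d):\ \nabla^2f(z)\in K\ \text{for almost every }z\},\tag{1.1}$$

where $K$ is a nonempty closed convex subset of the space $\mathbb S^d$ of symmetric matrices. Convexity, strong and weak convexity, convexity-concavity, smoothness in an arbitrary norm and blockwise smoothness are constraints of this kind. So is any combination of them.

The performance estimation problem (PEP) approach [2, 3] computes worst-case guarantees by optimizing over oracle answers. Its exactness rests on knowing which finite sets of values and gradients come from a function of the class. For smooth strongly convex functions, Taylor, Hendrickx and Glineur [3] showed that one inequality per ordered pair of points is enough. Closely related extension theorems are due to Wells [4], Le Gruyer [5], and Azagra, Le Gruyer and Mudarra [6].

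Krivchenko, Gasnikov and Kovalev [1] found pairwise conditions for a class of a different kind, the nonsmooth convex-concave functions. For separable smooth saddle functions their oracle-only conditions involve cycles of every length, and for bilinear functions they are matrix inequalities. They left open the general smooth strongly-convex-strongly-concave (SCSC) class, and later obtained stronger necessary inequalities for smooth saddle functions [7]. These examples raise a general question: what distinguishes the classes that have interpolation conditions on a bounded number of points?

Earlier negative results concern particular descriptions of particular classes. Natural pairwise conditions can fail for intersections of operator classes [8], and [9] gives a way to test a proposed condition. In Whitney extension theory, Fefferman and Klartag [10] showed for a specific $C^2$ norm that bounded subsets of function values do not determine the least norm of an interpolant. For prescribed jets, Fefferman [11] showed that they determine it up to a factor $1+\varepsilon$, with the subset size depending on $\varepsilon$. The closest precedent in spirit is Schönbeck's converse to Kirszbraun's theorem [12].

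The results of this paper are as follows.

- If $K$ has nonempty interior, then $\mathcal F_K$ has $k$-point interpolation conditions for some $k$ if and only if $K$ consists of a quadratic lower bound on one subspace and a quadratic upper bound on another. Two points then suffice (Theorems 2 and 3). Thus the classes of [3] and [1, Theorem 1] belong to a single family, and this family contains every full-dimensional example. For unbounded $K$ we use the limit convention and the nontriviality requirement of Definitions 1 and 2.
- For compact convex $K$ of any dimension we give a necessary and sufficient criterion (Theorem 4).
- We decide the question for all parameters of the smooth SCSC class, for blockwise smooth convex functions, and for convex functions that are smooth in an arbitrary norm (Section 4).

No rotation invariance is assumed, and the conditions may have any algebraic form. The negative results hold in each fixed dimension, so they also exclude several kinds of matrix inequalities and shared auxiliary variables. They do not exclude auxiliary variables attached to each point, as in [1, Lemma 1].

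The proof passes to tangent cones of $K$ and reduces every failure to one of three model classes: supermodular, separately convex and subharmonic functions.

## 2. Interpolation conditions

### 2.1. Basic definitions

A *data set* is a family $D=\{(z_i,g_i,f_i)\}_{i\in I}$ with distinct points $z_i\in\mathbb R^d$, vectors $g_i\in\mathbb R^d$ and values $f_i\in\mathbb R$. It is finite unless stated otherwise. Data sets on fixed points form a vector space. We write $Jf$ for the data generated by $f$ at the points under consideration, and put $q_H(z)=\frac12z^{\rm T}Hz$.

**Definition 1.** *A data set $D$ is interpolable if $D=Jf$ for some $f\in\mathcal F_K$. It is weakly interpolable if it is a limit of interpolable data sets on the same points.*

Limits account for nonsmooth functions and subgradients when $K$ is unbounded. For convex and convex-concave functions, Theorem 2 shows that this agrees with the usual notion.

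**Definition 2.** *The class $\mathcal F_K$ has $k$-point interpolation conditions if*

(a) *a data set is weakly interpolable whenever all its subsets with at most $k$ points are;*

(b) *$H\in K$ whenever $Jq_H$ is weakly interpolable on every set of at most $k$ points.*

Requirement (b) says that the conditions detect the constraint. It excludes, for instance, subharmonic functions in the plane, which interpolate all data. Both conventions are immaterial for compact $K$.

**Lemma 1.** *Let $K$ be compact. Then weakly interpolable data are interpolable, an infinite data set is interpolable whenever its finite subsets are, and* (a) *implies* (b).

*Proof.* Consider the members of $\mathcal F_K$ whose value and gradient at one point lie in a given compact set. By the Arzelà–Ascoli theorem, they form a relatively compact subset of $C^1_{\rm loc}$. This subset is closed, since a closed convex constraint is preserved under weak-* convergence of Hessians. This proves the first claim, and the finite intersection property proves the second. For the third, apply the second claim to the data of $q_H$ on all of $\mathbb R^d$. □

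Mollification preserves $\mathcal F_K$ and converges in $C^1_{\rm loc}$, so inequalities on data need only be checked for smooth members. Definition 2 is invariant under invertible linear changes of variables, addition of a fixed quadratic, and the substitution $f\mapsto-f$.

**Definition 3.** *A $k$-obstruction for $K$ is a data set that is not weakly interpolable, although each subset with at most $k$ points is interpolated by a member of $\mathcal F_K$ with bounded Hessian.*

A $k$-obstruction violates (a). Throughout, $\chi$ denotes a smooth cutoff that equals $1$ on the unit ball and vanishes outside the ball of radius $2$.

### 2.2. Functions with curvature bounds on two subspaces

**Definition 4.** *Let $a$ and $b$ be quadratic forms on subspaces $U$ and $W$ of $\mathbb R^d$, with $b-a$ positive definite on $U\cap W$. The associated generalized interval is*

$$K=\{H:\ u^{\rm T}Hu\ge a(u)\ \ \forall u\in U,\quad w^{\rm T}Hw\le b(w)\ \ \forall w\in W\}.\tag{2.1}$$

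This set is bounded exactly when $U=W=\mathbb R^d$. It is then an ordinary *interval* $[A,B]=\{H:A\preccurlyeq H\preccurlyeq B\}$ with $A\prec B$. We use the following result.

**Theorem 1** ([1, Theorem 1]). *Suppose that finitely many data satisfy*

$$\varphi_i\ge\varphi_j+g_j^{u\,\rm T}(u_i-u_j)+g_i^{y\,\rm T}(y_i-y_j)\quad\forall i,j.\tag{2.2}$$

*Then there is a Lipschitz convex-concave function $\varphi(u,y)$ that has value $\varphi_i$, partial subgradient $g_i^u$ and partial supergradient $g_i^y$ at each $(u_i,y_i)$.*

We combine it with a Moreau envelope in part of the variables, a version of the conjugation argument of [3].

**Theorem 2.** *Let $K$ be given by* (2.1). *A data set is weakly interpolable if and only if*

$$f_j+g_j^{\rm T}(z-z_j)+\tfrac12a(z-z_j)\le f_i+g_i^{\rm T}(z-z_i)+\tfrac12b(z-z_i)\tag{2.3}$$

*for all $i,j\in I$ and all $z\in(z_j+U)\cap(z_i+W)$. Consequently, $\mathcal F_K$ has two-point interpolation conditions.*

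*Proof. Necessity.* For a smooth interpolant $f$, Taylor's formula places $f(z)$ between the two sides of (2.3). The inequality is preserved under limits.

*Sufficiency.* Choose coordinates $z=(x,s,y,p)$ in which $U$ is the $(x,s)$-space and $W$ is the $(s,y)$-space. Some blocks may be absent. Subtract $\frac12[a(x,s)+b(s,y)-b(s,0)]$ and change $s$ linearly. This reduces the problem to $a=0$ and $b=\|s\|^2$. The class then consists of functions $f$ that are convex in $(x,s)$ and for which $f-\frac12\|s\|^2$ is concave in $(s,y)$.

Condition (2.3) is void if $p_i\ne p_j$. Otherwise, minimizing over $s$ turns it into

$$f_i\ge f_j+g_j^{x\,\rm T}(x_i-x_j)+g_j^{s\,\rm T}(s_i-s_j)+g_i^{y\,\rm T}(y_i-y_j)+\tfrac12\|g_i^s-g_j^s\|^2.\tag{2.4}$$

The quadratic $q=\frac12\|x\|^2+\frac14\|s\|^2-\frac12\|y\|^2$ has its Hessian in $\operatorname{int}K$ and satisfies (2.4) strictly for $i\ne j$. Replacing $D$ by $(1-\varepsilon)D+\varepsilon Jq$, we may assume that (2.4) is strict for $i\neq j$.

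Suppose first that $p$ is absent. Put

$$t_i=s_i-g_i^s,\quad u_i=(x_i,t_i),\quad g_i^u=(g_i^x,g_i^s),\quad\varphi_i=f_i-\tfrac12\|g_i^s\|^2.$$

Then (2.4) becomes (2.2). Let $\ell_i$ be the affine function determined by the new data at $(u_i,y_i)$. Replace this point by the vertices of a small coordinate cube centered at it, carrying the data of $\ell_i$. Condition (2.2) holds with equality within a cube, and by strictness it holds between different cubes.

Let $\varphi$ be given by Theorem 1. For each vertex $(u',y')$ of the $i$th cube we have $\varphi(\cdot,y')\ge\ell_i(\cdot,y')$ and $\varphi(u',\cdot)\le\ell_i(u',\cdot)$. Concavity in $y$ and convexity in $u$ give $\varphi=\ell_i$ on the cube. After mollification, $\varphi$ is smooth and still equals $\ell_i$ near $(u_i,y_i)$. Define

$$f(x,s,y)=\min_t\left[\varphi(x,t,y)+\tfrac12\|s-t\|^2\right].$$

This function is smooth by the implicit function theorem and is convex in $(x,s)$. Moreover, $f-\frac12\|s\|^2$ is a minimum of functions concave in $(s,y)$. At $z_i$ the minimizer is $t_i$, so $f$ interpolates the data.

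If $p$ is present, apply this construction to each value of $p$ occurring in the data. Join the resulting functions by a smooth partition of unity in $p$ that is constant near those values. The result $F\in\mathcal F_K$ matches all the data except that $\nabla_pF(z_i)=0$.

Take compactly supported smooth functions $\omega_i(x,s,y)$ with $\omega_i(x_j,s_j,y_j)=\delta_{ij}$ whenever $p_j=p_i$, and consider

$$(1-\varepsilon)F+\varepsilon q+\sum_i\omega_i(x,s,y)\,\chi\!\left(\frac{p-p_i}{\delta}\right)g_i^{p\,\rm T}(p-p_i).$$

The Hessian of the sum in $(x,s,y)$ is $O(\delta)$. For $\delta$ small relative to $\varepsilon$, this function therefore belongs to $\mathcal F_K$. Its data tend to $D$ as $\varepsilon\to0$.

This also proves (a) with $k=2$. For (b), apply (2.3) to $q_H$, taking $z=z_i$ when $z_i-z_j\in U$ and $z=z_j$ when $z_i-z_j\in W$. □

The next two subsections construct obstructions in the plane. They remain obstructions in $\mathbb R^d$: place the data in a coordinate plane and let the interpolants be constant in the other variables.

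### 2.3. Supermodular functions

The first obstruction is suggested by the cyclic conditions of [1, Theorem 3].

**Lemma 2.** *For every $k$, the cone $\{H:H_{12}\ge0\}$ has a $k$-obstruction. Its proper subsets are interpolated by functions $\alpha(x)+\beta(y)$ with $\alpha,\beta$ smooth and compactly supported.*

*Proof.* Take $n>k$. Integrating $\partial_x\partial_yf\ge0$ over the rectangles $[i,n]\times[i,i+1]$, $1\le i<n$, and adding gives

$$\sum_{i=1}^nf(i,i)\ge\sum_{i=1}^{n-1}f(i,i+1)+f(n,1).\tag{2.5}$$

At these $2n$ points prescribe zero gradients and zero values, except for the value $1$ at $(n,1)$. The data violate (2.5).

Regard each point as an edge joining its column to its row. These edges form a single cycle, so every proper subset forms a forest. On a forest we can successively choose numbers $\alpha_i,\beta_j$ such that $\alpha_i+\beta_j$ is the prescribed value on each edge. Extend these numbers to compactly supported smooth functions that are constant near each integer. □

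### 2.4. Separately convex functions

For the second cone we construct an inequality that involves arbitrarily many points and defines a facet of the cone of data. Chains of axis-parallel segments and test functions supported on quadrants are standard tools in separate convexity [13, 14].

**Lemma 3.** *For every $k$, the cone $\{H:H_{11}\ge0,\ H_{22}\ge0\}$ has a $k$-obstruction.*

*Proof.* Take $n\ge k$. For $0\le i\le n$ define

$$
\begin{aligned}
z_i&=(i-2,\,i),&m_{i+1}&=(i+1,\,i)&&\text{for even }i,\\
z_i&=(i,\,i-2),&m_{i+1}&=(i,\,i+1)&&\text{for odd }i,
\end{aligned}
$$

and put $z_{n+1}=m_{n+1}$. The data points are $z_0,\dots,z_{n+1}$. Each segment $\Gamma_i=[z_i,m_{i+1}]$ is parallel to an axis, and $m_i=\frac23z_i+\frac13m_{i+1}$ for $1\le i\le n$. A smooth separately convex function thus satisfies

$$f(z_0)+3\partial_xf(z_0)\le f(m_1),\qquad f(m_i)\le\tfrac23f(z_i)+\tfrac13f(m_{i+1}).$$

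Eliminating the intermediate values, all weakly interpolable data satisfy

$$\lambda(D):=2\sum_{i=1}^n3^{-i}f_i+3^{-n}f_{n+1}-f_0-3g_0^x\ge0.\tag{2.6}$$

Equality holds for a function that is differentiable at $z_0$ and affine on each $\Gamma_i$.

Let $\mathcal C\subset\mathbb R^{3(n+2)}$ be the closure of the convex cone of data generated by smooth separately convex functions with bounded Hessian. We claim that $\mathcal C$ contains a basis of $\ker\lambda$.

Consider a function $\psi=(\alpha\pm x)_+(\beta\pm y)_+$. For large $R$, the function $\max\{\psi,\|z\|^2-R^2\}$ is separately convex, equals $\psi$ near the data points, and is quadratic outside a bounded set. Its mollifications have bounded Hessians. Passing to a subsequence, we obtain an element of $\mathcal C$ that has the values of $\psi$, and has the gradient of $\psi$ at every data point near which $\psi$ is smooth.

Each data point $z_i=(x_i,y_i)$ is the corner of a closed quadrant containing no other data point. Take the north-west quadrant for even $i\le n$, the south-east quadrant for odd $i\le n$, and the north-east quadrant for $i=n+1$. With the corresponding signs $\sigma_1,\sigma_2$ and small $\alpha,\beta>0$, the function

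$$(\alpha+\sigma_1(x-x_i))_+\,(\beta+\sigma_2(y-y_i))_+$$

vanishes near all other data points. At $z_i$ it has value $\alpha\beta$ and gradient $(\sigma_1\beta,\sigma_2\alpha)$. Letting $\alpha$ or $\beta$ tend to zero shows that $\mathcal C$ contains, up to sign, the unit vector of each gradient coordinate. All of these except the one for $g_0^x$ lie in $\ker\lambda$. This gives $2(n+2)-1$ vectors.

Next take $\psi_i=(i+1-x)_+(i+1-y)_+$ for $0\le i\le n$. The segments $\Gamma_j$ with $j\le i$ lie in the closed quadrant on which $\psi_i$ is separately affine, and $\psi_i$ vanishes on those with $j>i$. It is also smooth near $z_0$. The corresponding element of $\mathcal C$ therefore lies in $\ker\lambda$.

We have $\psi_i(z_i)=3$ and $\psi_i(z_j)=0$ for $j>i$. Together with the constant function $1$, this gives $n+2$ vectors whose value parts are linearly independent. The claim follows.

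Let $D_0$ be the sum of these basis vectors. A neighborhood of $D_0$ in $\ker\lambda$ lies in $\mathcal C$. Obtain $D$ by increasing the value $f_0$ in $D_0$ by a small $\delta>0$, so that $\lambda(D)<0$.

Every value has a nonzero coefficient in (2.6). Hence, for each $i$, changing only $f_i$ by $O(\delta)$ brings $D$ into that neighborhood. Every proper subset of $D$ is thus the restriction of an element of $\mathcal C$.

Finally, put $D'=D+\varepsilon J\|z\|^2$, with $\varepsilon>0$ so small that $\lambda(D')<0$. On a proper subset, approximate $D$ by the data of a smooth separately convex function with bounded Hessian, and correct the error by small compactly supported functions. Adding $\varepsilon\|z\|^2$ absorbs their Hessians. So $D'$ is a $k$-obstruction. □

### 2.5. Subharmonic functions

The third model will violate requirement (b). We need a bound that is uniform over all configurations of $k$ points, including nearly coincident ones.

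**Lemma 4.** *For every $k$ there is a constant $C_k$ with the following property. For any $z_1,\dots,z_k\in\mathbb R^2$, not necessarily distinct, there is a smooth $\varphi$ such that*

$$\varphi(z_i)=0,\quad\nabla\varphi(z_i)=0\quad\forall i,\qquad\Delta\varphi\ge1,\quad\|\nabla^2\varphi\|\le C_k\quad\text{on }\mathbb R^2,$$

*and $\varphi(z)=\|z-z_1\|^2$ whenever $\|z-z_1\|\ge C_k\max_i\|z_i-z_1\|$.*

*Proof.* First fix distinct points $a_1=0,a_2,\dots,a_m$. We construct a smooth $\Phi$ with $\Delta\Phi\ge3$ that equals $\|z-a_j\|^2$ on a disc $B(a_j,r)$ for each $j$, and equals $\|z\|^2$ outside a bounded set.

The functions $\ell_j=\|z-a_j\|^2-\|z\|^2$ are affine. The real part of a complex Hermite interpolation polynomial is a harmonic function $h$ with $h-\ell_j=O(\|z-a_j\|^3)$ near each $a_j$. Put

$$h_1=h-\sum_j\chi\!\left(\frac{z-a_j}{r}\right)(h-\ell_j).$$

For small $r$, the discs $B(a_j,2r)$ are disjoint, $h_1=\ell_j$ on $B(a_j,r)$, and $|\Delta h_1|=O(r)$ is at most $1$. Choose $R$ so that these discs lie in $B(0,R/2)$, and put $h_2=\chi(z/R)h_1$.

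Take a smooth radial $\omega\ge0$, supported in $R/2\le\|z\|\le3R$, with $\omega\ge|\Delta h_2|$ on $R\le\|z\|\le2R$. Let $v$ be the radial solution of $\Delta v=\omega$ that vanishes on $B(0,R/2)$. For $\|z\|\ge3R$ it has the form $c_1+c_2\log\|z\|$. Define

$$\Phi=\|z\|^2+h_2+\chi(z/R')\,v,\qquad R'>3R.$$

On $B(0,R')$ we have $\Delta\Phi=4+\Delta h_2+\omega\ge3$. Elsewhere $\Delta\Phi=4+O(\log R'/R'^2)$. A large $R'$ completes the construction.

We now prove the lemma by induction on $k$. If all points coincide, take $\varphi=\|z-z_1\|^2$. This covers $k=1$. Otherwise, translation and the scaling $\varphi\mapsto t^2\varphi(\cdot/t)$ reduce the problem to $z_1=0$ and $\max_i\|z_i\|=1$. These tuples form a compact set, so it suffices to find a constant valid in a neighborhood of each one.

Let $a_1=0,\dots,a_m$ be the distinct entries of such a tuple, so $m\ge2$, and take $\Phi$ as above. A tuple within a small distance $\delta$ splits into $m$ clusters, each with at most $k-1$ entries. Choose a point $b_j$ in the $j$th cluster and set

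$$\Phi'=\Phi+\sum_j\chi\!\left(\frac{z-a_j}{r}\right)\left(\|z-b_j\|^2-\|z-a_j\|^2\right).$$

The Hessian changes by $O(\delta)$, so $\Delta\Phi'\ge1$ for small $\delta$. Also $\Phi'=\|z-b_j\|^2$ on $B(a_j,r)$.

The induction hypothesis gives a function $\varphi_j$ for the $j$th cluster that equals $\|z-b_j\|^2$ outside $B(b_j,2\delta C_{k-1})$. If $\delta(1+2C_{k-1})<r$, we can replace $\Phi'$ by $\varphi_j$ on each $B(a_j,r)$. The resulting smooth function has all the required properties, with a constant independent of the tuple in this neighborhood. □

## 3. Classification

### 3.1. Tangent cones

Let $K$ have nonempty interior. Its tangent cone at $H\in K$ is

$$T=\operatorname{cl}\bigcup_{\tau>0}\tau^{-1}(K-H).$$

The open sets $\tau^{-1}\operatorname{int}(K-H)$ increase to $\operatorname{int}T$ as $\tau\downarrow0$. Therefore

$$C\subset\operatorname{int}T\text{ compact}\quad\Longrightarrow\quad H+\tau C\subset K\text{ for all small }\tau>0.\tag{3.1}$$

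**Lemma 5.** *If a tangent cone of $K$ has a $k$-obstruction, then so does $K$.*

*Proof.* Let $D$ be a $k$-obstruction for the tangent cone $T$ at $H$, and let $P\in\operatorname{int}T$. For small $\varepsilon>0$, the data $D'=D+\varepsilon Jq_P$ are still not weakly interpolable for $T$.

Add $\varepsilon q_P$ to the finitely many interpolants of subsets of $D$. The Hessians of the resulting functions lie in one compact subset of $\operatorname{int}T$. By (3.1), for small $\tau$ every subset of $Jq_H+\tau D'$ with at most $k$ points has an interpolant in $\mathcal F_K$ with bounded Hessian. The whole data set is not weakly interpolable, since $\tau^{-1}(K-H)\subset T$. □

For a closed subset $Z$ of the unit sphere, put $T_Z=\{P:v^{\rm T}Pv\ge0\ \forall v\in Z\}$. This cone contains the identity in its interior.

**Lemma 6.** *Let $\alpha$ be an upper semicontinuous function on the unit sphere with values in $[-\infty,\infty)$. Let $A$ belong to $K_\alpha=\{H:v^{\rm T}Hv\ge\alpha(v)\ \forall v\}$, and put $Z=\{v:v^{\rm T}Av=\alpha(v)\}$. If $v^{\rm T}Pv>0$ on $Z$, then $A+tP\in K_\alpha$ for small $t>0$. The tangent cone of $K_\alpha$ at $A$ is $T_Z$.*

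*Proof.* The slack $v^{\rm T}Av-\alpha(v)$ is nonnegative and lower semicontinuous, so $Z$ is closed. On the compact set of unit vectors with $v^{\rm T}Pv\le0$, the slack is positive and hence bounded away from zero. This proves the first claim. Applying it to $P+\varepsilon I$ shows that the tangent cone contains $T_Z$. The reverse inclusion is immediate. □

In particular, taking $\alpha=0$ on $Z$ and $\alpha=-\infty$ elsewhere, we obtain

$$\text{the tangent cone of }T_Z\text{ at }Q\text{ is }T_{Z'},\qquad Z'=\{v\in Z:v^{\rm T}Qv=0\}.\tag{3.2}$$

### 3.2. Constraints with nonempty interior

We can now prove the main result.

**Theorem 3.** *Let $K\subset\mathbb S^d$ be closed and convex, with nonempty interior. The following are equivalent:*

1. *$\mathcal F_K$ has $k$-point interpolation conditions for some $k$;*
2. *$\mathcal F_K$ has two-point interpolation conditions;*
3. *$K$ is a generalized interval.*

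*Proof.* Theorem 2 gives $3\Rightarrow2$, and $2\Rightarrow1$ is trivial. Assume statement 1.

*Step 1: $K$ is defined by bounds on second directional derivatives.* A closed convex set with nonempty interior is the intersection of its supporting half-spaces at the boundary points where the supporting hyperplane is unique [15, Theorem 18.8]. Let $H$ be such a point. Its tangent cone is $T=\{P:\operatorname{tr}(NP)\ge0\}$ for some $N\ne0$. We show that $N$ has rank one.

Suppose that $N$ has two eigenvalues of the same sign $\sigma\in\{1,-1\}$. Choose a $2\times d$ matrix $\Pi$ with $\Pi N\Pi^{\rm T}=\sigma I$, and choose $P_0$ with $\operatorname{tr}(NP_0)=-\frac12$.

Given $k$ points of $\mathbb R^d$, apply Lemma 4 to their images under $\Pi$ and set $\psi(z)=\sigma\varphi(\Pi z)$. Then $J\psi=0$ at the given points, and $\operatorname{tr}(N\nabla^2\psi)\ge1$. The matrices $P_0+\nabla^2\psi$ lie in a compact subset of $\operatorname{int}T$ that does not depend on the points.

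By (3.1), a single $\tau>0$ gives $q_{H+\tau P_0}+\tau\psi\in\mathcal F_K$ for every choice of points. All $k$-point samples of $q_{H+\tau P_0}$ are thus interpolable. But $H+\tau P_0\notin K$, contradicting (b).

If $N$ does not have rank one, it therefore has exactly one positive and one negative eigenvalue. Then $N=uv^{\rm T}+vu^{\rm T}$ with $u,v$ independent. In a basis beginning with $u,v$, the cone $T$ is $\{P:P_{12}\ge0\}$. Lemmas 2 and 5 contradict (a).

Hence $N=\pm vv^{\rm T}$ at every such boundary point. For unit vectors $v$, define

$$\alpha(v)=\inf_{H\in K}v^{\rm T}Hv,\qquad\beta(v)=\sup_{H\in K}v^{\rm T}Hv.$$

We have proved that

$$K=\{H:\alpha(v)\le v^{\rm T}Hv\le\beta(v)\ \text{for all unit }v\}.\tag{3.3}$$

*Step 2: one matrix attains the lower bound on a spanning set.* The function $\alpha$ is upper semicontinuous. Let $U$ be the span of the directions where it is finite. Choose $H_0$ and $\varepsilon>0$ with $H_0\pm\varepsilon I\in K$. The set

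$$\{M\succcurlyeq0:\ \operatorname{range}M\subset U,\ H_0-M\in K\}\tag{3.4}$$

is nonempty and closed. It is bounded because $v^{\rm T}Mv\le v^{\rm T}H_0v-\alpha(v)<\infty$ on a basis of $U$. Let $M$ maximize the trace on (3.4), and put

$$A=H_0-M,\qquad Z=\{v:\|v\|=1,\ v^{\rm T}Av=\alpha(v)\}\subset U.$$

Since $A\preccurlyeq H_0$, all upper bounds in (3.3) have slack at least $\varepsilon$ at $A$. Thus $K$ coincides with $K_\alpha$ near $A$. By Lemma 6, its tangent cone there is $T_Z$.

We claim that $Z$ spans $U$. Otherwise take a nonzero $c\in U$ orthogonal to $Z$, and $\eta>0$ with $\eta\operatorname{tr}M<\|c\|^2$. On $Z$ we have $v^{\rm T}Mv\ge\varepsilon$, so the form of $P=\eta M-cc^{\rm T}$ is positive there. Lemma 6 gives $A+tP\in K$ for small $t>0$. Then $(1-t\eta)M+tcc^{\rm T}$ belongs to (3.4) and has larger trace than $M$, a contradiction.

*Step 3: the same matrix attains the lower bound on all of $U$.* Suppose that $Z$ is not the whole unit sphere of $U$. The union of the lines through $Z$ spans $U$ but differs from $U$, so it is not closed under addition. There is therefore a plane $E$ containing two independent vectors of $Z$ and a unit vector outside $Z$.

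Apply (3.2) with $Q$ the orthogonal projector onto $E^\perp$. It shows that $T_{Z\cap E}$ is a tangent cone of $T_Z$.

In the circle of lines of $E$, the lines meeting $Z$ form a proper closed subset with at least two elements. Choose a complementary open arc. Its endpoints are spanned by independent vectors $v_1,v_2\in Z$. Choose their signs so that the arc consists of the lines through $t_1v_1+t_2v_2$ with $t_1t_2<0$.

A quadratic form equal to $t_1t_2$ on $E$ is nonnegative on $Z\cap E$ and vanishes there exactly at $\pm v_1,\pm v_2$. By (3.2) again,

$$\{P:\ v_1^{\rm T}Pv_1\ge0,\ v_2^{\rm T}Pv_2\ge0\}$$

is a tangent cone of $T_{Z\cap E}$. It has a $k$-obstruction by Lemma 3. Three applications of Lemma 5 give a $k$-obstruction for $K$, a contradiction.

Thus $\alpha(v)=v^{\rm T}Av$ on $U$ and $\alpha=-\infty$ off $U$. Applying Steps 2 and 3 to $-K$ shows that $\beta$ is a quadratic form on a subspace $W$ and equals $+\infty$ off $W$. Finally, $\beta-\alpha\ge2\varepsilon$ on unit vectors. So (3.3) is a generalized interval. □

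### 3.3. Compact constraints

The separable and bilinear classes of [1, Sections 2.3 and 2.4] correspond to sets $K$ with empty interior. To include them, write $\mathbb S(X)$ for the symmetric matrices with range in a subspace $X$. We identify them with symmetric operators on $X$. In this subsection an interval $[A,B]$ may be degenerate, so that only $A\preccurlyeq B$ is required.

**Lemma 7.** *Let $K$ be compact and convex, and suppose that $\mathcal F_K$ has $k$-point interpolation conditions. For every $H\in K$ and every subspace $X$, the class on $X$ defined by $(K-H)\cap\mathbb S(X)$ also has them.*

*Proof.* Take data $\{(x_i,g_i,f_i)\}$ on $X$ whose subsets with at most $k$ points are interpolable. Assign the same value $f_i$ and gradient $g_i$ to every point of $x_i+X^\perp$. After adding $Jq_H$, any $k$ of these points are interpolable in $\mathcal F_K$. By (a) and Lemma 1, so is the whole infinite data set.

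The functions $\varphi$ that match the extended data and satisfy $q_H+\varphi\in\mathcal F_K$ thus form a nonempty compact convex subset of $C^1_{\rm loc}$. Translations along $X^\perp$ act on it by commuting continuous affine maps. The Markov–Kakutani theorem gives a common fixed point. This is a function on $X$ with the required properties. □

**Theorem 4.** *Let $K\subset\mathbb S^d$ be nonempty, compact and convex. Put*

$$V=\operatorname{span}(K-K),\qquad X=\{\xi\in\mathbb R^d:\xi\xi^{\rm T}\in V\}.$$

*The class $\mathcal F_K$ has $k$-point interpolation conditions for some $k$ if and only if $X$ is a subspace and every slice $K\cap(H+\mathbb S(X))$, $H\in K$, is an interval. In that case one can take*

$$k=2\,(1+\dim V-\dim\mathbb S(X)).$$

*Proof. Necessity.* Let $H_0$ lie in the relative interior of $K$. If $X$ is not a subspace, there are $\xi,\eta\in X$ with $\xi+\eta\notin X$. They span a plane $E$, and

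$$V\cap\mathbb S(E)=\operatorname{span}\{\xi\xi^{\rm T},\eta\eta^{\rm T}\}.$$

In the coordinates $\xi^{\rm T}z,\eta^{\rm T}z$, the set $(K-H_0)\cap\mathbb S(E)$ consists of diagonal matrices and contains all sufficiently small ones. A small multiple of the data of Lemma 2 is a $k$-obstruction for it. This contradicts Lemma 7.

Hence $X$ is a subspace and $\mathbb S(X)\subset V$. A slice through a relative interior point of $K$ has nonempty interior in its translate of $\mathbb S(X)$. It is an interval by Lemma 7 and Theorem 3.

For arbitrary $H\in K$ and $0<t\le1$, let $[A_t,B_t]$ be the slice through $(1-t)H+tH_0$. Along a sequence $t\to0$, its endpoints converge to some $A,B$. If $G$ lies in the slice through $H$, then $(1-t)G+tH_0\in[A_t,B_t]$, so $G\in[A,B]$.

Conversely, each $G\in[A,B]$ has the form $A+(B-A)^{1/2}C(B-A)^{1/2}$ with $0\preccurlyeq C\preccurlyeq I$. It is the limit of the corresponding elements of $[A_t,B_t]$, and so belongs to the slice through $H$.

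*Sufficiency.* First, two points suffice for every interval $[A,B]$, including a degenerate one. Let $\pi$ be the orthogonal projector onto $R=\operatorname{range}(B-A)$. The members of the class are the functions $q_A(z)+c^{\rm T}z+h(\pi z)$, where $c\perp R$ and $h$ belongs to a nondegenerate interval class on $R$. Pairwise interpolability forces a common $c$, and equal data for $h$ at coinciding projections. Theorem 2 and Lemma 1 then apply on $R$.

Next we show that the Hessian of each $f\in\mathcal F_K$ stays in one slice. Fix $H\in K$ and put $\varphi=f-q_H$. For every $N\perp V$ we have $\operatorname{tr}(N\nabla^2\varphi)=0$, and hence $(\xi^{\rm T}N\xi)\widehat\varphi=0$. So $\widehat\varphi$ is supported in $X$.

Each entry $u$ of $\nabla^2\varphi$ is thus bounded and has Fourier transform supported in $X$. Take a Schwartz function $\rho$ on $X^\perp$ with $\widehat\rho=1$ near $0$, and let $\rho_r$ be its mass-preserving dilation by $r$. Convolution along $X^\perp$ gives $u=u*\rho_r$ for every $r>0$. For $y\in X^\perp$,

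$$\|u(\cdot+y)-u\|_\infty\le\|u\|_\infty\,\|\rho_r(\cdot+y)-\rho_r\|_1\longrightarrow0\qquad(r\to\infty).$$

Therefore $\nabla^2\partial_yf=0$, so $(\nabla^2f)y$ is constant for every $y\in X^\perp$. In other words, $\nabla^2f-H$ has a constant image $\theta(f)$ in $V/\mathbb S(X)$.

Let $m$ be the dimension of this quotient, and suppose that all subsets with at most $2(m+1)$ points are interpolable. The sets

$$\Theta_{ij}=\{\theta(f):f\in\mathcal F_K\text{ interpolates the data at }z_i,z_j\}$$

are convex, and any $m+1$ of them intersect. By Helly's theorem they have a common point. All pairs are then interpolable within the same slice of $K$. That slice is an interval, so the whole data set is interpolable. □

## 4. Consequences for min-max problems and PEP

### 4.1. Forms of conditions covered

In a fixed dimension, an exact description of any of the following forms implies (a) for some $k$. For compact $K$, it can therefore exist only in the cases listed in Theorem 4.

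- **Arbitrary constraints on at most $r$ data points each.** Take $k=r$.
- **Such constraints with a shared auxiliary vector $\theta\in\mathbb R^m$,** where $m$ is fixed and each constraint is convex in $\theta$. Helly's theorem gives $k=r(m+1)$. The vector $\theta$ may, for example, be a coupling matrix.
- **Finitely many matrix inequalities $[P(D_i,D_j)]_{i,j\in I}\succcurlyeq0$,** where $D_i=(z_i,g_i,f_i)$ and $P$ is a fixed symmetric polynomial kernel, possibly together with constraints of the first form. The conditions of [1, Theorem 5] are an example. The rank of such a matrix is at most a number $r$ independent of $|I|$. A symmetric matrix of rank at most $r$ is positive semidefinite whenever its principal submatrices of order at most $r$ are.

### 4.2. Smooth saddle functions and other classes

The smooth SCSC class $S_{\mu_x\mu_yL_xL_yL_{xy}}$ of [1] is $\mathcal F_K$ for

$$K=\{H:\ \mu_xI\preccurlyeq H_{xx}\preccurlyeq L_xI,\quad\mu_yI\preccurlyeq-H_{yy}\preccurlyeq L_yI,\quad\|H_{xy}\|\le L_{xy}\}.$$

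**Corollary 1.** *Let $d_x,d_y\ge1$, $0\le\mu_x\le L_x<\infty$, $0\le\mu_y\le L_y<\infty$ and $0\le L_{xy}<\infty$. The class $S_{\mu_x\mu_yL_xL_yL_{xy}}$ has $k$-point interpolation conditions for some $k$ if and only if $\mu_x=L_x$ or $\mu_y=L_y$.*

*Proof.* If $\mu_y=L_y$, then $X$ is $\mathbb R^{d_x}\times\{0\}$ or $\{0\}$, and all slices are intervals. The case $\mu_x=L_x$ is symmetric.

Suppose that both inequalities are strict. If $L_{xy}=0$, then $X$ is the union of the two coordinate subspaces, and Theorem 4 applies.

If $L_{xy}>0$, then $K$ has nonempty interior. Were it an interval, its greatest element $B$ would be invariant under $y\mapsto-y$, hence block diagonal. Take $H\in K$ with $H_{yy}=-\mu_yI$ and $H_{xy}\ne0$. The positive semidefinite matrix $B-H$ would have zero $yy$-block and nonzero $xy$-block, which is impossible. □

In particular, the cycles in [1, Theorem 3] cannot be replaced by conditions on boundedly many points.

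For this class an obstruction can be written down directly. Suppose $\mu_x<L_x$ and $\mu_y<L_y$, and put

$$q=\frac{\mu_x+L_x}{4}\|x\|^2-L_{xy}\,x^{(1)}y^{(1)}-\frac{\mu_y+L_y}{4}\|y\|^2,$$

where $x^{(1)},y^{(1)}$ are the first coordinates. Place the data $D$ of Lemma 2 in their plane. For small $\tau>0$, every proper subset of $Jq+\tau D$ is interpolated by a bilinear-coupled member of the class. No member $f$ interpolates the whole set, because $f-q$ must satisfy (2.5). So the bilinear-coupled class of [1, Theorem 7] cannot be tested on boundedly many points either.

**Corollary 2.** *None of the following classes has $k$-point interpolation conditions for any $k$:*

1. *$\mu$-strongly-convex-strongly-concave functions with $L$-Lipschitz gradient, where $0\le\mu<L$ and $d_x,d_y\ge1$;*
2. *convex functions that are $L_i$-smooth in each of at least two blocks, where $0<L_i<\infty$;*
3. *convex functions that are $L$-smooth, $L>0$, in a norm not induced by an inner product;*
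4. *functions with $\nu(\nabla^2f)\le1$, where $\nu$ is any norm on $\mathbb S^d$ other than $\nu(H)=\|B^{-1/2}HB^{-1/2}\|_{\rm op}$ with $B\succ0$.*

*Proof.* Each set $K$ is compact with nonempty interior, so it suffices to show that it is not an interval.

In the first two cases, sign changes of blocks force a greatest element to be block diagonal. Each set contains a matrix with one diagonal block at its upper bound and a nonzero off-diagonal block in the same row. The argument of Corollary 1 applies.

In the third case $K=\{H:0\le v^{\rm T}Hv\le L\|v\|^2\ \forall v\}$, with $\|\cdot\|$ the given norm. This set contains $L\xi\xi^{\rm T}$ for every $\xi$ of dual norm one. A greatest element $B$ would satisfy $v^{\rm T}Bv=L\|v\|^2$, so the norm would come from an inner product.

In the last case, an interval symmetric about zero has the form $[-B,B]$, which is the unit ball of one of the excluded norms. □

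Theorem 3 also identifies the smooth saddle classes that remain. Suppose that $K$ is compact and convex, has nonempty interior, and is invariant under separate orthogonal transformations of $x$ and $y$. If it is an interval, its endpoints share this invariance. Hence $\mathcal F_K$ has $k$-point conditions for some $k$ exactly when it is defined by

$$\begin{pmatrix}\mu_xI&0\\0&-L_yI\end{pmatrix}\preccurlyeq\nabla^2f\preccurlyeq\begin{pmatrix}L_xI&0\\0&-\mu_yI\end{pmatrix}$$

for some real $\mu_x<L_x$ and $\mu_y<L_y$. For every other class of this kind, an exact description of the oracle data must go beyond the forms in Section 4.1. We do not determine which classes admit descriptions with a growing number of auxiliary variables.

## References

[1] Krivchenko, V. O., Gasnikov, A. V., and Kovalev, D. A., Convex-Concave Interpolation and Application of PEP to the Bilinear-Coupled Saddle Point Problem, *Russian J. Nonlinear Dyn.*, 2024, vol. 20, no. 5, pp. 875–893.

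[2] Drori, Y. and Teboulle, M., Performance of First-Order Methods for Smooth Convex Minimization: A Novel Approach, *Math. Program.*, 2014, vol. 145, pp. 451–482.

[3] Taylor, A. B., Hendrickx, J. M., and Glineur, F., Smooth Strongly Convex Interpolation and Exact Worst-Case Performance of First-Order Methods, *Math. Program.*, 2017, vol. 161, pp. 307–345.

[4] Wells, J. C., Differentiable Functions on Banach Spaces with Lipschitz Derivatives, *J. Differential Geom.*, 1973, vol. 8, pp. 135–152.

[5] Le Gruyer, E., Minimal Lipschitz Extensions to Differentiable Functions Defined on a Hilbert Space, *Geom. Funct. Anal.*, 2009, vol. 19, pp. 1101–1118.

[6] Azagra, D., Le Gruyer, E., and Mudarra, C., Explicit Formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ Extensions of 1-Jets in Hilbert and Superreflexive Spaces, arXiv:1706.02235 (2017).

[7] Krivchenko, V., Gasnikov, A., and Kovalev, D., Stronger Constraints for Smooth Min-Max Games, arXiv:2603.17053 (2026).

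[8] Ryu, E. K., Taylor, A. B., Bergeling, C., and Giselsson, P., Operator Splitting Performance Estimation: Tight Contraction Factors and Optimal Parameter Selection, *SIAM J. Optim.*, 2020, vol. 30, no. 3, pp. 2251–2271.

[9] Rubbens, A. and Hendrickx, J. M., A Constraint-Based Approach to Function Interpolation, with Application to Performance Estimation for Weakly Convex Optimisation, arXiv:2405.08405 (2024).

[10] Fefferman, C. and Klartag, B., An Example Related to Whitney Extension with Almost Minimal $C^m$ Norm, *Rev. Mat. Iberoam.*, 2009, vol. 25, no. 2, pp. 423–446.

[11] Fefferman, C., The $C^m$ Norm of a Function with Prescribed Jets I, *Rev. Mat. Iberoam.*, 2010, vol. 26, no. 3, pp. 1075–1098.

[12] Schönbeck, S. O., Extension of Nonlinear Contractions, *Bull. Amer. Math. Soc.*, 1966, vol. 72, pp. 99–101.

[13] Tartar, L., Some Remarks on Separately Convex Functions, in *Microstructure and Phase Transition*, IMA Vol. Math. Appl., vol. 54, New York: Springer, 1993, pp. 191–204.

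[14] Matoušek, J. and Plecháč, P., On Functional Separately Convex Hulls, *Discrete Comput. Geom.*, 1998, vol. 19, pp. 105–130.

[15] Rockafellar, R. T., *Convex Analysis*, Princeton, N.J.: Princeton Univ. Press, 1970.
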